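\documentclass[12pt]{article}
\usepackage{amssymb}
\newcommand{\ol}{\overline}
\newcommand{\ra}{\rightarrow}
\newcommand{\ones}{\mathrm{ones}}
\newcommand{\twos}{\mathrm{twos}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\stp}{\mathrm{stop}}
\newcommand{\K}{{\cal K}}
\newcommand{\up}{{\uparrow}}
\newcommand{\thm}[1]{\fbox{\parbox{0.97\textwidth}{#1}}}
\newcommand{\eop}{\hfill $\blacksquare$}

\begin{document}
\begin{center}
{\bf GENERATING ALL MODELS OF A HORN FORMULA WITH A DELAY THAT IS INDEPENDENT OF THE NUMBER OF CLAUSES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
A{\scriptsize BSTRACT} : {\footnotesize Wild showed that the $N$ models of a Horn formula with $h$ implications and negative clauses on $w$ variables can be generated in time $O(hw+Nh^2w^2)$. We lower this to $O(hw+Nw^2)$. After linear preprocessing the models can be listed with delay $O(w^2)$ in polynomial space, and so can the models of weight at most $k$. A second algorithm delivers all models compactly, as disjoint rows with wildcards. After polynomial preprocessing its delay per row is a larger polynomial, again in $w$ alone.}
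\end{quote}

{\bf 1. Introduction}

We start with a small formula, then state the results and two applications, and finally outline the sections. Precise definitions follow in Section 2. Take
$$\varphi_0 \quad := \quad (\ol{a}_2 \vee a_1) \wedge (\ol{a}_2 \vee \ol{a}_3 \vee a_4) \wedge (\ol{a}_3 \vee \ol{a}_4 \vee \ol{a}_5).$$
In the notation of Wild [W1], where $2$ is a free entry and a string of $n$'s must not consist of $1$'s only, its $7+8+3+1=19$ models fit into four disjoint rows:

\hspace*{2cm} \begin{tabular}{|l|c|c|c|c|c|} \hline
$\rho_1=$ & $0$ & $0$ & $n$ & $n$ & $n$\\ \hline
$\rho_2=$ & $1$ & $2$ & $0$ & $2$ & $2$\\ \hline
$\rho_3=$ & $1$ & $0$ & $1$ & $n$ & $n$\\ \hline
$\rho_4=$ & $1$ & $1$ & $1$ & $1$ & $0$\\ \hline
\end{tabular}

Table 1

Such tables are found by splitting rows and asking, for each new row, whether it contains a model. Each time the whole formula is consulted. For a formula with $h$ components on $w$ variables, the main theorem of [W1] (Theorem 2 there) thus generates the $N$ models in time $O(hw+Nh^2w^2)$. The best general bound known to us is $O(w\ell)$ per model, where $\ell=O(hw)$ is the length of the formula; see Section 8. In both bounds every single model pays for the size of the formula, which can be exponential in $w$.

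We show that it suffices to pay for the formula once. All models can be generated in time
$$O(\ell+Nw^2) \quad = \quad O(hw+Nw^2).$$
This is our main result (Theorem 3). It also holds for the models of cardinality at most $k$, with $N$ counting only these. It can be achieved with $O(\ell)$ preprocessing, delay $O(w^2)$ and polynomial space (Theorem 4). Compression as in Table 1 is possible as well, at a cost per row that is polynomial in $w$ alone (Theorems 1 and 5). For instance, if rows are split one variable at a time, then the $R\leq N$ final rows cost $O(hw^2+Rw^4)$.

Here are two applications.
\begin{enumerate}
\item[(i)] The subsemigroups of a $w$-element semigroup, an example from [W1], are described by $O(w^2)$ implications of bounded length. The two earlier bounds give $O(w^6)$ and $O(w^3)$ per subsemigroup, and ours gives $O(w^2)$. For the subalgebras of any finite algebra given by its tables, the delay stays $O(w^2)$ whatever the number and arity of the operations.
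\item[(ii)] From any implicational base of a closure system one gets, in time $O(\ell+Nw^2)$, the closed sets together with the table of all closures $\cl(X\cup\{x\})$, where $X$ is closed and $x$ is a variable. This table is a by-product of Section 6.
\end{enumerate}

Section 2 fixes notation. Section 3 derives Table 1 in such a way that each clause is kept with only one row at a time. Section 4 turns this into the \emph{relay algorithm}, which yields the compact output. Sections 5 and 6 develop the \emph{table algorithm}, which yields the quadratic bound; they do not depend on Sections 3 and 4. Section 7 deals with delay and space. Section 8 compares our bounds with earlier ones and names the ideas we have borrowed.

{\bf 2. On Horn formulae and multivalued rows}

Let $W=\{1,\ldots,w\}$ be the set of variables, $w\geq 1$, and let $\bot$ be an extra symbol. A truth assignment is identified with its set of true variables. We write $X+x$ for $X\cup\{x\}$.

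An {\it implication} $A\ra B$ has a {\it premise} $A\subseteq W$ and a nonempty {\it conclusion} $B\subseteq W+\bot$. A set $X$ {\it satisfies} it if $A\not\subseteq X$ or $B\subseteq X$. The negative clause on the variables in $A$ is written $A\ra\{\bot\}$. A {\it Horn $h$-formula} $\varphi$ is a list of $h\geq 1$ implications, and its {\it length} is
$$\ell \quad := \quad w+\sum_{(A\ra B)\in\varphi}(|A|+|B|) \quad = \quad O(hw).$$
A subset of $W+\bot$ is {\it closed} if it satisfies all of $\varphi$. The {\it models} are the closed sets that avoid $\bot$. Every set $U$ has a least closed superset $\cl(U)$, which can be computed in time $O(\ell)$ [DG].

A {\it row} $r$ is specified by a set $\ones(r)\subseteq W$ and some disjoint nonempty subsets of $W\setminus\ones(r)$, called {\it bubbles}. The remaining variables form $\twos(r)$. We identify $r$ with the family of all $X\subseteq W$ that contain $\ones(r)$ and contain no bubble. A one-element bubble is displayed as $0$ and a larger one as $n\cdots n$, so these are the $\{0,1,2,n\}$-valued rows of [W1]. Two facts are immediate.
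\begin{enumerate}
\item[(1)] If $\ones(r)\subseteq Y\subseteq T$ and $T\in r$, then $Y\in r$.
\item[(2)] Let $\ones(r)\subseteq Y\subseteq W+\bot$ and $r\up Y:=\{T\in r: Y\subseteq T\}$. If $Y\notin r$, then $r\up Y$ is empty. If $Y\in r$, then $r\up Y$ is a row whose set of ones is $Y$.
\end{enumerate}
A {\it splitter} of $r$ is a nonempty set $S$ which is a subset of $\twos(r)$ or a proper subset of a bubble. It divides $r$ into the {\it sons}
$$r[n]:=\{X\in r: S\not\subseteq X\} \quad\mbox{and}\quad r[1]:=\{X\in r: S\subseteq X\}.$$
Both are rows. In $r[n]$ the set $S$ is a new bubble, or replaces the bubble that contained it. Every row with at least two members has a splitter.

All algorithms are deterministic. They run on a unit cost random access machine whose words can hold an address, and space is counted in words. The {\it delay} bounds the time from the end of preprocessing to the first output, between consecutive outputs, and from the last output to termination.

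{\bf 3. The relay algorithm - first serving}

In abbreviated notation $\varphi_0$ consists of $2\ra 1$, \ $23\ra 4$ and $345\ra\bot$. A premise is a subset of $W$, and so it is a member of exactly one row of any partition of $2^W$. We {\it file} the implication under that row and nowhere else. Split $(2,2,2,2,2)$ by $\{1\}$, then the son $r[n]$ by $\{2\}$, and its son $r[n]$ by $\{3,4,5\}$. This leaves the following stack:

\hspace*{2cm} \begin{tabular}{|l|c|c|c|c|c|l|} \hline
$r_4=$ & $0$ & $0$ & $n$ & $n$ & $n$ & \\ \hline
$r_3=$ & $0$ & $0$ & $1$ & $1$ & $1$ & $345\ra\bot$\\ \hline
$r_2=$ & $0$ & $1$ & $2$ & $2$ & $2$ & $2\ra 1, \quad 23\ra 4$\\ \hline
$r_1=$ & $1$ & $2$ & $2$ & $2$ & $2$ & \\ \hline
\end{tabular}

Table 2

No member of the top row contains a premise that is filed further down. Since the file of $r_4$ is empty, $r_4=\rho_1$ consists of models.

Next, $r_3$ is killed by $345\ra\bot$. This reason still matters to the rows below, and so $r_2$ inherits $2345\ra\bot$ and $r_1$ inherits $1345\ra\bot$.

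Then $r_2$ is killed by $2\ra 1$, and $r_1$ inherits the tautology $12\ra 1$, which we drop. The other two implications in the file of $r_2$ are {\it not copied}. Because $2$ forces $1$, we may enlarge their premises, which gives $123\ra 4$ and $12345\ra\bot$. The new premises lie in $r_1$, and so both implications simply move there.

Splitting $r_1$ and its descendants by $\{2,3\}$, $\{3\}$, $\{4,5\}$ and $\{5\}$ yields $\rho_2,\rho_3,\rho_4$ in the same manner. The point is that each row bequeaths just one reason, however thick its file is, and that a premise can only be enlarged about $w$ times.

{\bf 4. The relay algorithm - second serving}

Fix a {\it splitting rule}, that is, a function computable in time $O(w)$ which assigns a splitter to each row with at least two members. The rule determines a partition of the set of models by the following {\it plain scheme}. Start with the single row $2^W$ on a stack, and keep {\it visiting} the top row $r$:
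\begin{itemize}
\item If $r$ contains no model, delete it.
\item Otherwise replace $r$ by $r\up Y$, where $Y$ is the least model in $r$. If now all members of $r$ are models, remove $r$ and output it as a {\it final} row. If not, replace $r$ by $r[1]$ and put $r[n]$ on top.
\end{itemize}
Let $R$ be the number of final rows; clearly $R\leq N$.

Let $d\geq w$ be a given bound on the total size of the splitters along any branch of the resulting tree of rows. If all splitters are singletons, then $d=w$ will do. In general $d=2w^3$ will do. Indeed, the splitters after which the branch continues with $r[1]$ are disjoint. Each other splitter creates or properly shrinks a bubble. Bubbles are disjoint and never vanish along a branch, so at most $w$ of them are created, and each accounts for at most $w$ splitters.

The relay algorithm carries out the plain scheme by means of a {\it pool} of implications. Call $P\ra B$ {\it void} if $B\subseteq P$ or $\bot\in P$. All subsets of $W$ satisfy a void implication, and it is dropped as soon as it arises. At the start the pool is $\varphi$, filed under $2^W$. If the stack is $r_1,\ldots,r_m$, then a visit of the top row $r=r_m$ has three steps.

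{\bf Step 1:} Put $X:=\ones(r)$. Compute the least superset $Y\subseteq W+\bot$ of $X$ that satisfies the file of $r$.

{\bf Step 2:} If $Y\neq X$, do the following. Replace each $P\ra B$ in the file of $r$ by $P\cup Y\ra B$. For each $j<m$ create the implication $X\cup\ones(r_j)\ra Y$. Replace $r$ by $r\up Y$, or delete $r$ if $Y\notin r$. File each changed or new implication under the stack row that contains its premise.

{\bf Step 3:} Suppose $r$ was not deleted. If its file is empty, remove $r$ and output it. Otherwise split $r$ as in the plain scheme, and hand each implication in its file to the son that contains the premise.

\thm{{\bf Theorem 1:} Consider a Horn $h$-formula on $w$ variables and a splitting rule with bound $d$ as above. The relay algorithm outputs the $R$ final rows of the plain scheme in time $O(hdw+Rd^3w)$. If all splitters are singletons, this is $O(hw^2+Rw^4)$.}

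{\it Proof.} We claim that these statements hold after every step.
\begin{enumerate}
\item[(3)] The stack rows are disjoint, and each union $r_1\cup\cdots\cup r_j$ is closed under taking supersets within $W$.
\item[(4)] Each implication in the pool is filed under the stack row that contains its premise.
\item[(5)] A member of a stack row is a model of $\varphi$ if and only if it satisfies the pool.
\end{enumerate}
They hold at the start. Statement (3) survives the removal of the top row. It also survives cutting the top row down to those members that contain a fixed set, which covers both $r\up Y$ and $r[1]$. Step 3 evidently preserves (4) and (5).

Consider Step 2. By (3), each nonvoid changed or new implication has its premise in one of the old stack rows. The premise $X\cup\ones(r_j)$ lies in $r_1\cup\cdots\cup r_j$. If $P\cup Y$ lies in $r$, then it lies in $r\up Y$. So filing is possible, and (4) holds.

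As to (5), the old pool entails $X\ra Y$, and hence it entails the new pool. Conversely, let $T$ be a member of a remaining row that satisfies the new pool. Then $T$ satisfies $X\ra Y$. This is trivial for $T\in r\up Y$, and for $T\in r_j$ with $j<m$ it follows from $\ones(r_j)\subseteq T$ and the implication created for $j$. Now let $P\ra B$ be in the old file of $r$, with $P\subseteq T$. From $X\subseteq P$ we get $Y\subseteq T$, thus $P\cup Y\subseteq T$, thus $B\subseteq T$. So $T$ satisfies the old pool. This proves the claim.

By (3) and (4), no member of the top row contains a premise filed under a lower row. Therefore (5) sharpens to:
\begin{enumerate}
\item[(6)] A member of the top row is a model if and only if it satisfies the file of the top row.
\end{enumerate}
Hence every model in $r$ contains the set $Y$ of Step 1. If $Y\in r$, then $Y$ is the least model in $r$. If $Y\notin r$, then by (1) there is no model in $r$. In Step 3 an empty file means, by (6), that $r$ consists of models. If the file contains some $P\ra B$, necessarily nonvoid, then $P$ is a member of $r$ and not a model. So all decisions agree with those of the plain scheme.

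{\bf 4.1 Time assessment}

To finish the proof we show:
\begin{enumerate}
\item[(7)] Over its whole life, an implication of the pool causes work $O(dw)$.
\end{enumerate}
Store $P\ra B$ as two bit vectors and a counter $|P\setminus\ones(r)|$, where $r$ is its row. Each $r_j$ with $j<m$ arose as the son $r[1]$ for some splitter $S_j$, and all rows above it descend from its brother $r[n]$. So $P$ lies in the lowest $r_j$ with $S_j\subseteq P$, or in the top row if there is none. The $S_j$ belong to one branch. Hence $m\leq d+1$, and filing an implication costs $O(d)$, including the test for being void.

In Step 1 we scan the file once at the beginning, and once for each variable that enters $Y$, lowering the counters of the premises containing that variable. When a counter is zero, the conclusion is added to $Y$ in time $O(w)$. This happens at most once per implication, because Step 2 then makes it void. Apart from this and from filing, a visit with splitter $S$ (empty if there is no split) costs $O(1+|Y\setminus X|+|S|)$ for each implication in the file.

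If $Y\subseteq P$, then Step 2 leaves the implication unchanged and in place. Thus between two proper enlargements of its premise, an implication only moves from fathers to sons, and the above costs add up to $O(d)$. A premise is properly enlarged at most $w+1$ times. This proves (7).

A visit takes additional time $O(w)$ and creates at most $d$ implications; the first visit creates none. Each row that is split contains a model, so it is one of the at most $d$ ancestors of some final row. Hence there are at most $1+2Rd$ visits and at most $h+2Rd^2$ implications. Now apply (7). \eop

{\bf 5. Recognizing a model from a partial closure table}

To get from $w^4$ to $w^2$ we give up compression and remember the models already found. Implications can then travel in groups, and the inherited reasons shrink to words of two letters.

Suppose that $E:=\cl(\emptyset)$ is a model. Let $\K$ be a family of models with $E\in\K$ which is {\it hereditary}: every closed subset of a member of $\K$ is in $\K$. A {\it cell} is a pair $(X,x)\in\K\times W$, and its {\it value} is $\cl(X+x)$. The cell is {\it filled} if its value is in $\K$, and {\it open} otherwise.

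Given $X\in\K$ and a word $u=u_1\cdots u_t$ over $W$, put $X_0:=X$ and $X_i:=\cl(X_{i-1}+u_i)$. Thus $X_i=\cl(X\cup\{u_1,\ldots,u_i\})$. If $X_t\in\K$, then all $X_i$ are in $\K$. If $X_t\notin\K$, take the least $i$ with $X_i\notin\K$ and define the open cell
$$\stp(X,u)\quad:=\quad(X_{i-1},u_i).$$
Whether $\stp(X,u)$ is defined does not depend on the order of the letters.

A {\it block} is a nonempty set $\beta$ of open cells with a {\it label} $L(\beta)\subseteq W+\bot$ such that
\begin{enumerate}
\item[(8)] $X+x\ \subseteq\ L(\beta)\ \subseteq\ \cl(X+x)$ \quad for all $(X,x)\in\beta$.
\end{enumerate}
All cells of $\beta$ then have the value $\cl(L(\beta))$, which we call the value of $\beta$.

We use two kinds of {\it tests} $(X,u)$. A test {\it belongs} to $\beta$ if $\stp(X,u)$ is defined and lies in $\beta$. In that case $X\subseteq L(\beta)$ by (8), and the test makes a demand on $\beta$.
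\begin{itemize}
\item Each $A\ra B$ in $\varphi$ has one {\it clause test} $(E,u)$, where $u$ is a fixed listing of $A$. It demands $B\subseteq L(\beta)$.
\item For $X\in\K$ and distinct $x,y\in W\setminus X$ there is a {\it swap test} $(X,xy)$. It demands $\stp(X,yx)\in\beta$.
\end{itemize}
A test belonging to $\beta$ is {\it due} if all its letters are in $L(\beta)$. The block $\beta$ is {\it stable} if it meets the demands of all its due tests.

For $\varphi_0$ and $\K=\{\emptyset,\{1\}\}$, the cells $(\emptyset,2)$ and $(\{1\},2)$ form a block with label $\{1,2\}$. Its due tests are $(\emptyset,21)$, $(\emptyset,12)$ and the clause test of $2\ra 1$, and it is stable. Stability says nothing about clause tests that belong to other blocks. Nevertheless it suffices:

\thm{{\bf Theorem 2:} Let $\K$ be a hereditary family of models with $E\in\K$, and let $\beta$ be a stable block whose label $Y$ avoids $\bot$. Then $Y$ is a model outside $\K$, the family $\K\cup\{Y\}$ is hereditary, and $\beta$ is the set of all cells of value $Y$.}

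{\it Proof.} A {\it listing} of $Y$ is a word that contains each element of $Y$ once and no other letter. If $(X,x)$ is an open cell with $X+x\subseteq Y$, list first $X$, then $x$, then the rest of $Y$. As $\K$ is hereditary, this listing $u$ has $\stp(E,u)=(X,x)$. By (8), therefore, at least one listing stops in $\beta$. We show:
\begin{enumerate}
\item[(9)] $\stp(E,u)\in\beta$ for every listing $u$ of $Y$.
\end{enumerate}
It suffices to pass from a listing $u=v\,xy\,v'$ that stops in $\beta$ to $u'=v\,yx\,v'$. If $u$ stops at a letter of $v$ or of $v'$, then $u'$ stops at the same cell. Otherwise the closure $X$ of the letters of $v$ is in $\K$, and
$$\stp(E,u)=\stp(X,xy),\qquad \stp(E,u')=\stp(X,yx).$$
If $x$ or $y$ lies in $X$, these cells coincide. If not, $(X,xy)$ is a due swap test of $\beta$, and so $\stp(X,yx)\in\beta$. This proves (9). Together with our first observation it gives:
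\begin{enumerate}
\item[(10)] Every open cell $(X,x)$ with $X+x\subseteq Y$ lies in $\beta$.
\end{enumerate}
Let $A\ra B$ be in $\varphi$ with $A\subseteq Y$. Extend the word of its clause test to a listing of $Y$. By (9) this listing stops at some $(X,x)\in\beta$. If $x\in A$, then the clause test belongs to $\beta$ and is due, whence $B\subseteq Y$. If $x\notin A$, then $A\subseteq X$, and $B\subseteq X\subseteq Y$ because $X$ is closed. So $Y$ is a model.

By (8) the cells of $\beta$ have value $Y$, and since they are open, $Y\notin\K$. By (10) no other cell has value $Y$. Finally, let $Y'\subseteq Y$ be closed and not in $\K$. A listing of $Y'$, started at $E$, stops at an open cell whose value is contained in $Y'$. By (10) that value is $Y$. Hence $Y'=Y$. \eop

{\bf 6. Generating all Horn-models of bounded cardinality}

The next theorem improves Theorem 2 (take $k=w$) and Theorem 3 of [W1].

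\thm{{\bf Theorem 3:} Let $\varphi$ be a Horn $h$-formula of length $\ell$ on $w$ variables, and let $0\leq k\leq w$. The $N$ models $X$ with $|X|\leq k$ can be generated, in order of nondecreasing cardinality, in time $O(\ell+Nw^2)=O(hw+Nw^2)$. The first $i$ of them take time and space $O(\ell+iw^2)$.}

{\it Proof.} Compute $E$ in time $O(\ell)$. If $\bot\in E$ or $|E|>k$, then $N=0$ and we halt. Otherwise we run the following table algorithm.

It maintains the hereditary family $\K$ of the models output so far, and a partition of the open cells into blocks. A filled cell points to its value and an open cell points to its block. So the block of $\stp(X,yx)$ is found in constant time.

A block $\beta$ stores its cells, its label as a bit vector, and the number $|L(\beta)|$. It also has a list of {\it active} tests and, for each $y\in W\setminus L(\beta)$, a list of tests {\it waiting for} $y$. Whenever $y$ enters the label, that list is appended to the active list in constant time. Each stored test has a cursor, initially at its first letter, and the letters before the cursor are in the label. We keep this invariant:
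\begin{enumerate}
\item[(11)] The lists of $\beta$ contain only tests that belong to $\beta$. Each test that belongs to $\beta$ is active, or waits for its first letter outside $L(\beta)$, or has been discarded. In the last case it is due and its demand is met.
\end{enumerate}
By (11), a block without active tests is stable.

To {\it admit} a model $Y$ means the following. Output $Y$, add it to $\K$, and fill the cells $(Y,y)$ with $y\in Y$. For each $y\in W\setminus Y$ create the block $\{(Y,y)\}$ with label $Y+y$, and make all swap tests $(Y,yz)$ active in it.

We begin by admitting $E$. A clause test with premise $A\not\subseteq E$ is made active in the block of $(E,y)$, where $y$ is its first letter outside $E$. The other clause tests belong to no block. Now (8) and (11) hold.

Then come the phases $s=|E|+1,\ldots,k$. In phase $s$ a set is {\it bad} if it contains $\bot$ or has more than $s$ elements. The phase uses a stack of blocks, and it starts with an empty stack and all blocks unmarked. To {\it give up} means to mark all blocks on the stack and to empty it. Whenever the stack is empty, we push an unmarked block; if there is none, the phase ends. The top block $\beta$ is treated according to the first of the following cases that applies.

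{\bf Case 1:} $L(\beta)$ is bad. Give up.

{\bf Case 2:} $\beta$ has no active test. Put $Y:=L(\beta)$ and admit $Y$. Fill the cells of $\beta$ with $Y$. For each $y\in W\setminus Y$, make the tests that wait in $\beta$ for $y$ active in the new block $\{(Y,y)\}$. Pop and abolish $\beta$.

In the remaining cases take the first active test of $\beta$, and advance its cursor as long as the letters are in $L(\beta)$.

{\bf Case 3:} The cursor meets a letter $y\notin L(\beta)$. Let the test wait for $y$.

{\bf Case 4:} It is the due clause test of $A\ra B$. Add $B$ to $L(\beta)$ and discard the test.

{\bf Case 5:} It is a due swap test $(X,xy)$. Let $\gamma$ be the block of $\stp(X,yx)$.
\begin{enumerate}
\item[(a)] If $\gamma=\beta$, discard the test.
\item[(b)] If $\gamma$ is marked, give up.
\item[(c)] If $\gamma$ is further down the stack, merge it and all blocks above it into one top block, uniting their cells, labels and lists.
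\item[(d)] Otherwise push $\gamma$.
\end{enumerate}
In (b), (c) and (d) the test stays active.

We verify that (8) and (11) are preserved, together with:
\begin{enumerate}
\item[(12)] The value of each block on the stack contains the values of the blocks above it. The value of each marked block is bad.
\end{enumerate}
In Case 5 we have $X+x+y\subseteq L(\beta)$, while the value of $\gamma$ is contained in $\cl(X+x+y)$. So the value of $\beta$ contains that of $\gamma$. Since supersets of bad sets are bad, (12) is preserved by Cases 1, 5(b) and 5(d). In Case 5(c) it follows that all merged blocks have the same value, so the union of their labels satisfies (8). Case 4 preserves (8) because $A\subseteq L(\beta)$ gives $B\subseteq\cl(L(\beta))$. A discarded test stays due, and its demand stays met, when labels grow or blocks merge. Hence all cases other than Case 2 preserve (11).

In Case 2 the block is stable and $\bot\notin Y$, so Theorem 2 applies. Thus $Y$ is a new model, $\K$ stays hereditary, and among the old cells exactly those of $\beta$ become filled. The cells $(Y,y)$ with $y\notin Y$ are indeed open, because the old $\K$ was hereditary and therefore contained no superset of $Y$.

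Stops that lie in other blocks do not change, so these blocks keep (11). Let $(X,u)$ be a test that belonged to $\beta$. If it was discarded, then $X$ and the letters of $u$ are contained in $Y$, and the test has no stop any more. Suppose it waited for $y$. Its old stop, of value $Y$, occurred at a letter before $y$, and all letters before $y$ are in $Y$. So the set reached just before $y$ is $Y$, and the new stop is $(Y,y)$. That is where Case 2 puts the test. Thus (11) holds again.

When phase $s$ ends, all open cells have bad values by (12). If a model $Y$ with $|Y|\leq s$ were missing from $\K$, then a listing of $Y$ would stop at an open cell whose value is contained in $Y$, and so is not bad. Hence $\K$ then contains all models with at most $s$ elements. As no bad label is admitted, phase $s$ outputs exactly the $s$-element models, each of them once.

{\bf 6.1 Time assessment}

Consider any moment at which $|\K|=i$. We show that the work done so far is $O(\ell+iw^2)$. This also proves termination and the space bound.

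{\it Admissions.} So far at most $iw$ cells, $iw$ one-cell blocks and $iw^2$ swap tests have been created. This costs $O(iw^2)$. Each cell is filled at most once, and Case 2 hands over at most $w$ lists.

{\it Merges.} There are at most $iw$ merges of two blocks. Each costs $O(w)$ for the labels and lists, plus the time to redirect the cells of the block with fewer cells. When a cell is redirected, the size of its block at least doubles. Since $i\leq 2^w$, this happens at most $\log_2(iw)\leq 2w$ times per cell. The total is $O(iw^2)$.

{\it The stack.} A block leaves the stack only by being marked, merged or abolished. So there are at most $iw$ pushes per phase, and $O(iw^2)$ in all. Giving up is charged to the pushes. With flags, and with doubly linked lists of the marked and of the unmarked blocks, the bookkeeping costs $O(iw)$ per phase.

{\it Tests.} Cursors never move back, and the words of all tests have total length $O(\ell+iw^2)$. Between two applications of Case 3 to the same test, its cursor advances. Cases 4 and 5(a) occur at most once per test, at cost $O(|B|)$ and $O(1)$ respectively. Cases 5(b), 5(c) and 5(d) are charged to pushes and merges. The total is $O(\ell+iw^2)$. \eop

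{\bf 7. Delay and space assessment}

Both algorithms may pause for long between two outputs, and their memory may grow with the output. The pauses are removed by the customary output queue (see e.g.\ [CS1]). We need a version in which the queue stays short.
\begin{enumerate}
\item[(13)] Let an algorithm emit items of size $O(w)$ at times $t_1,\ldots,t_N$ and halt at time $t_{N+1}$. Let $p,m$ and $q\geq w$ be known integers with $t_j\leq p+jq$ for all $j$, and $t_j-t_i\leq(j-i+m)q$ for all $i<j$. Then the items can be output in the same order with preprocessing $O(p)$, delay $O(q)$ and extra space $O((m+1)w)$.
\end{enumerate}
To see this, treat the halting signal as item $N+1$. Simulate $p$ steps in round $0$. In each round $j\geq 1$ simulate $q$ steps and then release the oldest item in the queue. Whenever the queue holds $m+1$ items, suspend the simulation for the rest of the round. Suppose that $j$ is the first item not available at the end of round $j$. Since $t_j\leq p+jq$, there was a suspension. Let the last one occur in round $a$, when $i<j$ items had been emitted. At least $a-1$ of them had been released, so $i\geq a+m$. Since then $(j-a)q\geq(j-i+m)q\geq t_j-t_i$ steps have been simulated, a contradiction.

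The memory is kept small by restarting.

\thm{{\bf Theorem 4:} Let $\varphi$ be a Horn formula of length $\ell$ on $w$ variables, and let $0\leq k\leq w$. The models $X$ with $|X|\leq k$ can be generated with delay $O(w^2)$ in either of these ways:

(a) in lexicographic order, with preprocessing $O(\ell w^2)$ and space $O(\ell w)$;

(b) in no prescribed order, with preprocessing $O(\ell)$ and space $O(\ell w^2)$.}

{\it Proof.} In this proof ``model'' means ``model with at most $k$ elements''. Put $M:=\lceil\ell/w\rceil$, so that $Mw^2=\Theta(\ell w)$. A {\it prefix row} fixes an initial segment of the variables to $0$ or $1$ and leaves the others free. Its members form a lexicographic interval. Let $N(r)$ be the number of models in the prefix row $r$. Adding $\emptyset\ra\{x\}$ for each one $x$ of $r$, and $\{z\}\ra\{\bot\}$ for each zero $z$, restricts $\varphi$ to $r$ and keeps its length $O(\ell)$.

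(a) We process prefix rows recursively, beginning with $2^W$. To process $r$, run the table algorithm on the restricted formula until it halts or has found $2M+1$ models. If $N(r)\leq 2M$, sort the models by radix sort and output them.

Otherwise call $r$ {\it large}. Keep only the lexicographic median $T$ of the $2M+1$ models found. Partition $r$ into at most $w+1$ sons: the row $\{T\}$ and, for each free variable $x$ of $r$, the prefix row that agrees with $T$ before $x$ and differs from $T$ at $x$. Process the sons in lexicographic order. Each son other than $\{T\}$ lies on one side of $T$. Hence every son $r'$ has $N(r')\leq N(r)-M$.

For large $r$, let $H(r)$ be the number of large rows in the recursion tree of $r$, itself included. Then
\begin{enumerate}
\item[(14)] $H(r)\ \leq\ N(r)/M-1$.
\end{enumerate}
This follows by induction. If $r$ has no large son, use $N(r)>2M$. If it has exactly one, say $r'$, then $H(r)\leq N(r')/M\leq N(r)/M-1$. If it has two or more, then $H(r)\leq 1+N(r)/M-2$.

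The work at $r$ itself is $O(\ell+\min\{N(r),M\}w^2)$. Charge the term $\ell$ of each son to its father. Then a large row pays $O(Mw^2)$, and any other son $r'$ pays $O(N(r')w^2)$. By (14), processing $r$ with all its descendants costs $O(\ell+N(r)w^2)$.

Now consider the period between the $i$-th and the $j$-th output, where the start counts as output $0$ and termination as output $N+1$. The recursion has depth at most $w$. So the root and the rows in progress at either end of the period are $O(w)$ in number. Each of them costs $O(\ell w)$, the terms $\ell$ of its sons included. All other work in the period concerns sons of these rows that are processed completely, and these sons contain at most $j-i$ models. Hence
\begin{enumerate}
\item[(15)] $t_j-t_i\ =\ O((j-i+\ell)w^2)$ \quad for $0\leq i<j\leq N+1$.
\end{enumerate}
Apply (13) with $q=O(w^2)$, $m=\ell$ and $p=\ell q$. One run of the table algorithm needs space $O(\ell+Mw^2)$, the recursion needs $O(w^2)$, and the queue needs $O(\ell w)$. Altogether this is $O(\ell w)$.

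(b) Run the table algorithm on $\varphi$ until it has output $\ell$ models, and store them in a binary trie. This takes time and space $O(\ell w^2)$. If the algorithm halts earlier, there is nothing more to generate. Otherwise run the recursion from (a), and suppress the stored models at a cost of $O(w)$ per lookup.

For $j\leq\ell$ we have $t_j=O(\ell+jw^2)$ by Theorem 3. For $j>\ell$ we have $t_j=O((j+\ell)w^2)=O(jw^2)$ by (15). Only $\ell$ models are suppressed, so (15) also holds for the combined algorithm. Apply (13) with $q=O(w^2)$, $m=\ell$ and $p=O(\ell)$. \eop

\thm{{\bf Theorem 5:} In the setting of Theorem 1, the final rows can be generated with preprocessing $O(hdw)$, delay $O(d^3w)$ and space $O(hdw)$. If all splitters are singletons, the delay is $O(w^4)$, and preprocessing and space are $O(hw^2)$.}

{\it Proof.} After a visit, {\it reset} the pool if Step 2 has created at least $hd$ implications since the last reset or the start. To reset, throw the pool away. Then, for each stack row $r$ and each $A\ra B$ in $\varphi$, file $A\cup\ones(r)\ra B$ under $r$, provided it is nonvoid and its premise lies in $r$.

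These implications follow from $\varphi$. Conversely, if $T\in r$ violates $A\ra B$, then $A\cup\ones(r)\in r$ by (1), and $T$ violates the new pool. So (3), (4) and (5) still hold, and the output is unchanged. A reset costs $O(hdw)$ and brings in at most $h(d+1)\leq 2hd$ implications. Hence the pool always has $O(hd)$ members and takes space $O(hdw)$.

A row that is split between the $i$-th and the $j$-th output is an ancestor of one of the final rows numbered $i+1,\ldots,j$. So this period has at most $(j-i)d$ splits and $d+1+2(j-i)d$ visits, and Step 2 creates $O((j-i)d^2)$ implications in it. Including resets and the pool at its beginning, the period involves $O(hd+(j-i)d^2)$ implications. From the start up to the $j$-th output, only $O(h+jd^2)$ are involved. By (7),
$$t_j=O(hdw+jd^3w)\quad\mbox{and}\quad t_j-t_i=O((j-i+h)d^3w).$$
Apply (13) with $m=h$. \eop

{\bf 8. Positioning the two algorithms}

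{\bf 8.1 Earlier bounds}

That Horn models can be generated with polynomial delay is part of the classification by Creignou and H\'ebrard [CH]. Generation by nondecreasing weight is treated in [COS]. Ganter's NextClosure [Gan] needs at most $w$ closure computations per closed set (see also [W2]), and so does ordinary backtracking. With [DG] this gives the bound $O(w\ell)$ quoted in Section 1, which Theorems 3 and 4 improve by the factor $\ell/w$. LinCbO [JKK] speeds up successive closure computations by reusing counters, but it still copies a counter for every implication at each step.

A delay that is polynomial in the size of one solution is called {\it strong polynomial delay}. Capelli and Strozecki [CS2] study it for DNF formulae, and obtain it for monotone DNF and for DNF with terms of bounded size. To our knowledge it was not known for general Horn formulae, even with exponential space. Special classes were known to be easier. For clauses with two literals see Feder [F]. If all clauses are negative, the levelwise method of [AS] avoids rescanning the formula by storing the models. Nourine and Raynaud [NR] build a lattice at quadratic cost per element, but from a generating family of sets rather than from implications.

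{\bf 8.2 Borrowed ideas}

The rows, their splitting into $r[n]$ and $r[1]$, and the feasibility test by closure are from [W1]. Keeping a clause in one place until it matters recalls the watched literals of SAT solvers [MMZZM]. The implications created in Step 2 resemble the prolongations used for involutive bases [GB].

Filling a partial table while tracing relations through it is the pattern of coset enumeration [TC]. Our swap tests play the part of the commutation relations. The stack with cycle contraction in Case 5 is path-based search for strong components [Gab].

Closest to the table algorithm is the work of Allamigeon [Al], who finds the terminal strong components of a directed hypergraph in almost linear time. He too merges vertices and postpones a hyperarc until its whole tail has been merged. In our terms this is essentially the case $\K=\{\emptyset\}$, and it yields the minimal nonempty closed sets. What Theorem 2 adds is that the process can be continued through the entire closure system without reading any implication afresh.

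{\bf 8.3 Two final remarks}

First, we do not claim that the final rows of Theorem 1 coincide with those of the Horn $n$-algorithm in [W1], or that they are fewer. Their number depends on the splitting rule. The gain lies in the cost per row, and it matters when $h$ is large compared with $w$. Nor do we offer an output-polynomial bound for the models of cardinality exactly $k$, since deciding their existence includes the independent set problem.

Second, writing down $N$ bit vectors takes $Nw$ steps, so Theorem 3 is within a factor $w$ of the size of input plus output. We do not know whether this factor can be removed, or whether $O(w^2)$ can be reached per row instead of per model.

{\bf References}
\begin{enumerate}
\item[{[Al]}] X. Allamigeon, On the complexity of strongly connected components in directed hypergraphs, Algorithmica 69 (2014) 335-369.
\item[{[AS]}] R. Agrawal, R. Srikant, Fast algorithms for mining association rules in large databases, Proc. VLDB 1994, 487-499.
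\item[{[CH]}] N. Creignou, J.-J. H\'ebrard, On generating all solutions of generalized satisfiability problems, RAIRO Theor. Inform. Appl. 31 (1997) 499-511.
\item[{[COS]}] N. Creignou, F. Olive, J. Schmidt, Enumerating all solutions of a Boolean CSP by non-decreasing weight, Proc. SAT 2011, 120-133.
\item[{[CS1]}] F. Capelli, Y. Strozecki, Incremental delay enumeration: space and time, Disc. Appl. Math. 268 (2019) 179-190.
\item[{[CS2]}] F. Capelli, Y. Strozecki, Enumerating models of DNF faster: breaking the dependency on the formula size, arXiv:1810.04006.
\item[{[DG]}] W.F. Dowling, J.H. Gallier, Linear-time algorithms for testing the satisfiability of propositional Horn formulae, J. Logic Programming 1 (1984) 267-284.
\item[{[F]}] T. Feder, Network flow and 2-satisfiability, Algorithmica 11 (1994) 291-319.
\item[{[Gab]}] H.N. Gabow, Path-based depth-first search for strong and biconnected components, Inform. Process. Lett. 74 (2000) 107-114.
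\item[{[Gan]}] B. Ganter, Two basic algorithms in concept analysis, Preprint, TH Darmstadt 1984; reprinted in Proc. ICFCA 2010.
\item[{[GB]}] V.P. Gerdt, Yu.A. Blinkov, Involutive bases of polynomial ideals, Math. Comput. Simulation 45 (1998) 519-541.
\item[{[JKK]}] R. Janostik, J. Konecny, P. Kraj\v{c}a, LinCbO: fast algorithm for computation of the Duquenne-Guigues basis, arXiv:2011.04928.
\item[{[MMZZM]}] M. Moskewicz, C. Madigan, Y. Zhao, L. Zhang, S. Malik, Chaff: engineering an efficient SAT solver, Proc. DAC 2001, 530-535.
\item[{[NR]}] L. Nourine, O. Raynaud, A fast algorithm for building lattices, Inform. Process. Lett. 71 (1999) 199-204.
\item[{[TC]}] J.A. Todd, H.S.M. Coxeter, A practical method for enumerating cosets of a finite abstract group, Proc. Edinburgh Math. Soc. 5 (1936) 26-34.
\item[{[W1]}] M. Wild, Compactly generating all satisfying truth assignments of a Horn formula, arXiv:1012.1769.
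\item[{[W2]}] M. Wild, The joy of implications, aka pure Horn formulas: mainly a survey, Theoretical Computer Science 658 (2017) 264-292.
\end{enumerate}
\end{document}
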